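# Nearly Tight Hardness of Unsupervised Automata Learning over Unbounded Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lutz et al. proposed learning a deterministic finite automaton (DFA) from unlabeled words by prescribing bounds on how many of them it accepts. If the bounds can be met at all, $p+1$ states suffice, where $p$ is the size of the prefix tree. In their experiments, two states always sufficed. We determine how little an efficient learner gains from the existence of a two-state solution when the alphabet is part of the input. Unless $\mathsf{NP}=\mathsf{RP}$, it cannot always find a solution with $p^{1-\varepsilon}$ states. For duplicate-free samples of words of length at most $L$, cutting the sorted sample gives a solution with $L+2$ states. This is nearly optimal: even if two states suffice, $L^{1-\varepsilon}$ states are out of reach unless $\mathsf{NP}=\mathsf{RP}$, and $(\frac12-\varepsilon)L$ states are out of reach unless $\mathsf{NP}$ has slightly superpolynomial randomized algorithms. We also prove the $p^{1-\varepsilon}$ bound for the distance-based setting and show that this setting is NP-complete for every fixed size $n\ge2$, which confirms a conjecture of Lutz et al.

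## 1 Introduction

Automata learning turns observations of a system into a finite-state model. Most of its theory assumes that the observations carry labels, supplied either by a teacher [3] or with the data [8]. Motivated by anomaly detection, Lutz et al. [15] dropped this assumption and proposed three unsupervised settings. In the first, the DFA must accept between $\ell$ and $u$ words of a sample. In the second, it must accept as few words as possible, but at least $\ell$. In the third, it must optimize an objective built from edit distances.

Lutz et al. show that the first setting is NP-complete when the size is prescribed, and that the completed prefix tree, with $p+1$ states, is always large enough. Their experiments lie at the opposite extreme, since every instance had a solution with two states. NP-completeness leaves much room between these facts. It does not exclude an efficient algorithm that returns a small DFA whenever a very small one exists.

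We show that almost none of this room can be used. Throughout, the alphabet is part of the input. This is necessary, since two-state DFAs over a fixed alphabet can be enumerated. We make four contributions, each for an arbitrarily small constant $\varepsilon>0$.

First, we give a baseline. Let $L$ be the maximal length and $\mu$ the maximal multiplicity of a sample word. If $u-\ell+1\ge\mu$, and in particular if the sample has no duplicates, then accepting an initial segment of the lexicographic order meets the bounds with $L+2$ states.

Second, we prove that this baseline is nearly optimal on duplicate-free samples, *even when two states suffice*. No polynomial-time learner achieves $L^{1-\varepsilon}$ states unless $\mathsf{NP}=\mathsf{RP}$. None achieves $(\frac12-\varepsilon)L$ states unless $\mathsf{NP}\subseteq\mathsf{BPTIME}(s^{O(\log\log s)})$, where $s$ is the input length. The reduction in [15] stores labels in multiplicities, which are unavailable here. We replace them by sets of words from which every small DFA accepts a multiple of a large number.

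Third, we show that repeated words change the picture as soon as the bounds are slightly tighter than the baseline requires. Even if $u-\ell+1\ge(1-\varepsilon)\mu$ and two states suffice, no polynomial-time learner achieves $p^{1-\varepsilon}$ states unless $\mathsf{NP}=\mathsf{RP}$. This bound carries over to the second setting and to two of the regularizers of [15].

Fourth, we settle the complexity of the third setting, which [15] leaves open. On samples with repeated words it is NP-complete for every fixed size $n\ge2$. Moreover, unless $\mathsf{NP}=\mathsf{RP}$, a polynomial-time learner cannot match the best two-state DFA even with $p^{1-\varepsilon}$ states.

### Related Work

For labeled data, Gold [8] proved that finding a smallest consistent DFA is NP-hard, and Pitt and Warmuth [17] ruled out any polynomial approximation. The closest earlier result is due to Chalermsook, Laekhanukit and Nanongkai [5]: for binary samples of total length $s$, it is NP-hard to distinguish $s^\varepsilon$ from $s^{1-\varepsilon}$ states. The reduction in [15] transfers this gap in the number of states to unlabeled samples with repeated words. Our third contribution lowers $s^\varepsilon$ to two, at the price of a growing alphabet and a randomized reduction.

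Fish and Reyzin [6] study learning from label proportions for other hypothesis classes. They already encode labels, including noisy parity labels, in multiplicities. Bordais and Neider [4] prove hardness for a different counting objective, defined on positive examples.

We borrow several ideas. Hardness for linear equations was lifted to a richer hypothesis class, low-degree polynomials, by Gopalan, Khot and Saket [9]. Adding and subsampling equations follows Håstad and Venkatesh [12]. Lemma 3 uses the standard Fourier bound for XOR functions, in the spirit of reductions from streaming algorithms to linear sketches [14]. Lemma 7 combines the one-way communication bound for the index function [13] with an encoding by increasing subsequences, a device from streaming lower bounds [18]. Modulo a single prime, Lemma 1 is essentially the symmetric analogue [20] of the Amitsur–Levitzki identity [2], and the use of Eulerian trails for such identities goes back to Swan [19]. To our knowledge, using these identities to simulate labels is new.

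## 2 Preliminaries

A *sample* $\mathcal S$ is a finite multi-set of words, listed with all repetitions. We write $\mathcal S(w)$ for the multiplicity of $w$, $\mu$ for the maximal multiplicity, $L$ for the maximal word length, and $p=|\mathit{Pref}(\mathcal S)|$ for the number of distinct prefixes. The sample is *duplicate-free* if $\mu=1$.

DFAs are complete, and an *$n$-state DFA* has at most $n$ states. We put $\mathcal A(w)=1$ if $\mathcal A$ accepts $w$, and $\mathcal A(w)=0$ otherwise. A *parity automaton* has a set of *active* letters and accepts the words with an odd number of occurrences of active letters. It needs two states.

Our reductions start from *systems*, that is, lists of equations $x_i+x_j+x_k=b$ over $\mathbb F_2$, each in three distinct variables out of $V$. The *bias* of an assignment $\tau\in\mathbb F_2^V$ is the fraction of satisfied equations minus the fraction of violated ones. Given $\eta\in(0,\frac14)$, a *yes-system* has an assignment of bias at least $1-2\eta$. In a *no-system*, all assignments have bias at most $2\eta$. Complementing $\tau$ negates its bias, so no-systems satisfy $|\mathrm{bias}(\tau)|\le2\eta$.

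**Theorem 1.** *Distinguishing yes-systems from no-systems is*

1. *NP-hard for every constant $\eta$ (Håstad [11]);*
2. *NP-hard under bounded-error randomized polynomial-time reductions for $\eta=(\log V)^{-c}$ and every constant $c>0$ (Harsha, Khot, Lee and Thiruvenkatachari [10]).*

We always assume that $V$ is sufficiently large, since bounded $V$ is handled by enumeration.

*Remark 1.* It makes no difference whether Theorem 1 also allows equations in one or two variables. Let $B_j$ be the contribution to the bias of the equations in $j$ variables. In a no-system, averaging over $\tau$ and its complement gives $B_2\le2\eta$. Re-randomizing each variable with probability $1-\sqrt\eta$ gives $B_1\le3\sqrt\eta$. Suppose the short equations form a fraction at least $10\sqrt\eta$ of the system. Then at most $3/4$ of them can be satisfied in a no-system and at least $9/10$ in a yes-system, so the $0.878$-approximation of [7] tells the cases apart. Otherwise we delete them, which replaces $\eta$ by $O(\sqrt\eta)$.

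## 3 Problem Formulation

We recall the three problems of [15]. Accepted words are always counted with multiplicity.

**Problem 1 (Two-Bound DFA Learning).** Given $\mathcal S$ and $\ell\le u\le|\mathcal S|$, find a DFA, as small as possible, that accepts between $\ell$ and $u$ words of $\mathcal S$. We call any DFA that meets these bounds a *solution*.

**Problem 2 (Single-Bound DFA Learning).** Given $\mathcal S$, $\ell$ and $n$, find an $n$-state DFA that accepts as few words of $\mathcal S$ as possible, but at least $\ell$.

**Problem 3 (Distance-Based DFA Learning).** Given $\mathcal S$ and $n$, find an $n$-state DFA that minimizes
$$\mathit{obj}(\mathcal A)=\sum_{\mathcal A(w)=\mathcal A(w')=1}\mathit{dist}(w,w')\;-\sum_{\mathcal A(w)=1,\ \mathcal A(w')=0}\mathit{dist}(w,w').$$
Here $\mathit{dist}$ is the Levenshtein distance, and both sums range over ordered pairs of elements of $\mathcal S$.

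The completed prefix tree realizes every classification of the sample. Hence, if Problem 1 has a solution, one with $p+1$ states can be found in polynomial time by solving a subset-sum problem with unary numbers. Often far fewer states are enough.

**Theorem 2.** *If $u-\ell+1\ge\mu$, then Problem 1 has a solution with $L+2$ states, computable in polynomial time.*

*Proof.* If $\ell=0$, reject everything. Otherwise sort the sample lexicographically, with each word before its extensions. Let $x$ be the first word such that at least $\ell$ sample words are less than or equal to $x$. Their number is at most $\ell-1+\mu\le u$.

Take one accepting state for each prefix of $x$, an accepting sink and a rejecting sink. From a proper prefix, the next letter of $x$ leads to the next prefix, smaller letters lead to the accepting sink, and larger letters lead to the rejecting sink. From $x$, all letters lead to the rejecting sink. This DFA accepts the words up to $x$ and has $|x|+3$ states. If $|x|=L$, no sample word properly extends $x$, so we can identify $x$ with the accepting sink. ∎

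The obstacle to doing much better is arithmetic. Call a nonempty finite set $T$ of words *$(n,M)$-null* if every $n$-state DFA accepts a multiple of $M$ words from $T$. The DFA that accepts everything shows that $M$ then divides $|T|$.

**Lemma 1.** *The set $T_h$ of all $h!$ permutations of $h$ distinct letters is $(n,M)$-null for*
$$M=M(h,n):=\prod_{\pi\text{ prime}}\pi^{\max\{0,\ \lceil (h+1)/\pi\rceil-n\}}.$$
*For $h\ge4n$ we have $\ln M\ge\frac h2\left(\ln\frac h{2n}-O(1)\right)$. For all $h$ and $n$ we have $M\ge2^{h/2-n}$.*

*Proof.* Fix an $n$-state DFA with initial state $q_I$. The run on a permutation uses one transition for each letter. These $h$ labeled transitions form a directed multigraph $G$ on the visited states. Group the permutations by $G$. The members of a group are exactly the label sequences of the Eulerian trails of $G$ that start in $q_I$. The degrees of $G$ determine the last state $q$ of these trails, so the DFA accepts all members of the group or none.

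Add an extra edge from $q$ to $q_I$, and let $d_v\ge1$ be the resulting out-degrees, so that $\sum_vd_v=h+1$. The trails correspond bijectively to the Eulerian circuits that begin with the extra edge. By the BEST theorem [1], the number of these circuits is $\prod_v(d_v-1)!$ times the number of spanning arborescences with a fixed root. The exponent of a prime $\pi$ in the product is at least
$$\sum_v\left\lfloor\frac{d_v-1}{\pi}\right\rfloor\ge\sum_v\left(\frac{d_v}{\pi}-1\right)\ge\frac{h+1}{\pi}-n .$$
Thus $M$ divides the size of every group.

Each prime $\pi\le h/(2n)$ has exponent at least $h/(2\pi)$ in $M$. The first estimate therefore follows from Mertens' formula $\sum_{\pi\le x}(\ln\pi)/\pi=\ln x+O(1)$. The second follows by considering $\pi=2$ alone. ∎

*Example 1.* Take $\mathcal S=T_L$ and any odd $\ell=u$. Every DFA with at most $L/2$ states accepts an even number of sample words, so it is not a solution. Hence the size in Theorem 2 is optimal up to a factor of $2+o(1)$.

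In this example no small solution exists. We show next that an efficient learner fares hardly better when one does.

## 4 Hardness via Linear Equations

A *learner* is a randomized polynomial-time algorithm that succeeds with probability at least $2/3$. Our randomized reductions err with probability at most $1/16$. They map yes-systems to instances in which two states achieve the goal, and no-systems to instances in which no DFA of the permitted size does. Running a learner a few times with a clock and checking its outputs then distinguishes the two cases. Recall that $\mathsf{NP}\subseteq\mathsf{BPP}$ is equivalent to $\mathsf{NP}=\mathsf{RP}$.

All three settings use the same intermediate step. A *source* is a distribution of pairs $(w,b)$, where $w$ is a word and $b\in\{0,1\}$. The *correlation* of a DFA $\mathcal A$ with the source is $\mathbb E\,(-1)^{\mathcal A(w)+b}$.

From a system we build two sources over the letters $a_1,\dots,a_V$. For an assignment $\tau$, let $\mathcal A_\tau$ be the parity automaton in which $a_i$ is active if and only if $\tau_i=1$.

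The *short source* picks a random equation $x_i+x_j+x_k=b$, orders its variables at random, and outputs $(a_ia_ja_k,b)$.

**Lemma 2.** *The correlation of $\mathcal A_\tau$ with the short source is $\mathrm{bias}(\tau)$. For a no-system, every $n$-state DFA has correlation at most $9n^2\eta$.*

*Proof.* The first claim is immediate. For the second, define the symmetric trilinear form
$$\Lambda(f_1,f_2,f_3)=\mathbb E\,(-1)^bf_1(i)f_2(j)f_3(k)$$
on $\mathbb R^V$, and put $\Phi(f)=\Lambda(f,f,f)$. The polynomial $\Phi$ is multilinear, and its values on $\{\pm1\}^V$ are biases. Hence $|\Phi|\le2\eta$ on $[-1,1]^V$, and $|\Phi|\le54\eta$ on $[-3,3]^V$ by homogeneity. The polarization identity
$$48\,\Lambda(f_1,f_2,f_3)=\sum_{\sigma\in\{\pm1\}^3}\sigma_1\sigma_2\sigma_3\,\Phi(\sigma_1f_1+\sigma_2f_2+\sigma_3f_3)$$
gives $|\Lambda|\le9\eta$ for arguments in $[-1,1]^V$. Finally, for a DFA with transition function $\delta$ and accepting states $F$,
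$$(-1)^{\mathcal A(a_ia_ja_k)}=\sum_{q,q'}[\delta(q_I,a_i)=q]\cdot[\delta(q,a_j)=q']\cdot(-1)^{[\delta(q',a_k)\in F]}.$$
So the correlation is a sum of at most $n^2$ such values of $\Lambda$. ∎

For $z\in\mathbb F_2^V$, let $\langle z\rangle$ list the letters $a_i$ with $z_i=1$ in increasing order. The *long source* with parameter $k$ adds $k$ independent random equations. This yields a coefficient vector $v$ and a right-hand side $b$. It then picks a uniform $z$ and outputs $(\langle z\rangle\langle z+v\rangle,b)$.

**Lemma 3.** *The correlation of $\mathcal A_\tau$ with the long source is $\mathrm{bias}(\tau)^k$. For a no-system, every $n$-state DFA has correlation at most $\sqrt n\,(2\eta)^k$.*

*Proof.* The automaton $\mathcal A_\tau$ outputs $\tau\cdot v$, and $\mathbb E(-1)^{b+\tau\cdot v}=\mathrm{bias}(\tau)^k$ by independence.

Given any DFA, let $\varphi_q(z)\in\{0,1\}$ indicate that $\langle z\rangle$ leads to the state $q$. Let $\psi_q(y)$ be $-1$ if $\langle y\rangle$ is accepted from $q$, and $1$ otherwise. Expanding in the characters of $\mathbb F_2^V$, the correlation is
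$$\sum_q\mathbb E\,(-1)^b\varphi_q(z)\psi_q(z+v)=\sum_q\sum_\tau\widehat{\varphi_q}(\tau)\,\widehat{\psi_q}(\tau)\,\mathrm{bias}(\tau)^k .$$
By Cauchy–Schwarz and Parseval, this is at most $(2\eta)^k\sum_q\sqrt{\mathbb E\varphi_q}$. Since $\sum_q\mathbb E\varphi_q=1$, the last sum is at most $\sqrt n$. ∎

We now pass to finite data. Let $E$ be a list of labeled words and $t$ a number. We call $(E,t)$ *easy* if some parity automaton misclassifies at most $t$ entries. We call it *$n$-hard* if every $n$-state DFA misclassifies more than $t$ entries.

**Lemma 4.** *Consider a source over at most $g$ letters. Let $g,n\ge2$, $0<\gamma\le1$ and $m=g^r$, and assume $\gamma^2m\ge128\,gn\ln n$. Form $E$ from $m$ independent draws, prefixing the $i$-th drawn word with the $i$-th word of length $r$ over $g$ fresh letters. Put $t=\lfloor(\frac12-\frac\gamma4)m\rfloor$. Then the words of $E$ are distinct, and:*

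1. *if a parity automaton has correlation at least $\gamma$, then $(E,t)$ is easy with probability at least $15/16$;*
2. *if all $n$-state DFAs have correlation at most $\gamma/4$, then $(E,t)$ is $n$-hard with probability at least $15/16$.*

*Proof.* The prefixes make the words distinct. In the first case, make the fresh letters inactive. Each entry is misclassified with probability at most $\frac12-\frac\gamma2$. By Hoeffding's inequality, more than $t$ errors occur with probability at most $e^{-\gamma^2m/8}\le1/16$.

In the second case, fix an $n$-state DFA. The fixed prefix of an entry only changes the state in which the drawn word is read. Thus the entries are misclassified independently, each with probability at least $\frac12-\frac\gamma8$. At most $t$ errors occur with probability at most $e^{-\gamma^2m/32}\le n^{-4gn}$. There are at most $n^{2gn}2^n\le n^{3gn}$ DFAs to consider, and $n^{-gn}\le1/16$. ∎

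For the long source we use the following parameters, where $r\ge3$ is a constant:
$$\eta=2^{-2r-1},\quad k=\lceil\log_2V\rceil,\quad \gamma=1/V,\quad g=V^4,\quad m=g^r,\quad n=g^{r-2}.\tag{1}$$
By Lemma 3, a yes-system gives a parity automaton of correlation at least $(3/4)^k\ge\gamma$. For a no-system, all $n$-state DFAs have correlation at most $V^{2r-4}V^{-2r}=V^{-4}$. Moreover, $\gamma^2m=V^2gn\ge128\,gn\ln n$. So Lemma 4 applies. In polynomial time it yields a pair $(E,t)$, with words of length at most $r+2V$, that is easy or $n$-hard, respectively, with probability at least $15/16$.

### 4.1 Two-Bound DFA Learning

**Theorem 3.** *Fix $0<\varepsilon<\frac12$. Consider the instances of Problem 1, over unbounded alphabets, that are duplicate-free, have $\ell=u$, and have a two-state solution. No learner finds, on all of them, a solution with at most*

- *(a) $L^{1-\varepsilon}$ states, unless $\mathsf{NP}=\mathsf{RP}$;*
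- *(b) $(\frac12-\varepsilon)L$ states, unless $\mathsf{NP}\subseteq\mathsf{BPTIME}(s^{O(\log\log s)})$;*
- *(c) $p^{1/4-\varepsilon}$ states, unless $\mathsf{NP}\subseteq\mathsf{P/poly}$.*

The hard samples for (a) and (b) consist of many short words. Part (c) shows that the gap is also polynomial in the size of the prefix tree.

**Theorem 4.** *Fix $0<\varepsilon<\frac12$. Consider the instances of Problem 1, over unbounded alphabets, that satisfy $u-\ell+1\ge(1-\varepsilon)\mu$ and have a two-state solution. Unless $\mathsf{NP}=\mathsf{RP}$, no learner finds, on all of them, a solution with at most $p^{1-\varepsilon}$ states.*

Both proofs begin by balancing the labels. Let $E$ have $m$ entries with distinct words, and let $\#$ be a fresh letter. For each entry $(w,1)$, put $w$ into $P$ and $w\#$ into $N$. For each entry $(w,0)$, put $w$ into $N$ and $w\#$ into $P$. Then $|P|=|N|=m$. Regarding $P$ as positive and $N$ as negative, we have two properties.

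- **(Y)** If $(E,t)$ is easy, then for some $e\le t$ a parity automaton rejects exactly $e$ words of $P$ and accepts exactly $e$ words of $N$.
- **(N)** If $(E,t)$ is $n$-hard, then every $n$-state DFA misclassifies more than $2t$ words of $P\cup N$.

For (Y), make $\#$ active. For (N), note that both $w\mapsto\mathcal A(w)$ and $w\mapsto1-\mathcal A(w\#)$ are computed by $n$-state DFAs, so each makes more than $t$ errors on $E$.

The key to Theorem 3 is that, modulo $M$, a null set with one word removed behaves like a single word of multiplicity $-1$.

**Lemma 5.** *Let $E$ have $m$ entries with distinct words, let $t\le m/2$, and let $T$ be an $(n,M)$-null set over fresh letters with $M>3m$. From $E$, $t$ and $T$ one can compute in polynomial time a duplicate-free sample $\mathcal S$ and a number $u$ such that:*

1. *if $(E,t)$ is easy, a parity automaton accepts exactly $u$ words of $\mathcal S$;*
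2. *if $(E,t)$ is $n$-hard, no $n$-state DFA accepts between $u-m$ and $u$ words of $\mathcal S$.*

*Proof.* Take $2t$ further fresh letters, viewed as words of length one. Add $t$ of them to $P$ and the other $t$ to $N$, obtaining $P'$ and $N'$. Fix $v_0\in T$ and define
$$\mathcal S=\{wv: w\in P',\ v\in T\setminus\{v_0\}\}\cup\{wv_0:w\in N'\},\qquad u=m(|T|-1)+t .$$
The listed words are distinct because $T$ has its own alphabet.

In the easy case, take the automaton from (Y) and make the letters of $T$ inactive. Activate $e$ of the new letters in $P'$ and $t-e$ of the new letters in $N'$. The automaton now accepts $m$ words of $P'$ and $t$ words of $N'$, hence $u$ words of $\mathcal S$.

In the hard case, let an $n$-state DFA $\mathcal A$ accept $a$ words of $\mathcal S$. The function $\mathcal A'(w)=\mathcal A(wv_0)$ is computed by an $n$-state DFA. Let $e'$ be its number of errors on $P'\cup N'$. By (N), we have $2t<e'\le2(m+t)$.

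For $w\in P'$, apply the null property to $\mathcal A$ started in the state reached on $w$. This gives $\sum_{v\in T\setminus\{v_0\}}\mathcal A(wv)\equiv-\mathcal A'(w)\pmod M$. Therefore
$$a\equiv\sum_{w\in N'}\mathcal A'(w)-\sum_{w\in P'}\mathcal A'(w)=e'-(m+t)\pmod M .$$
Since $M$ divides $|T|$, we also have $u\equiv t-m$. Thus $a-u$ is congruent to $e'-2t\in\{1,\dots,2m\}$. As $M>3m$, it cannot lie in $\{-m,\dots,0\}$. ∎

For part (c) we need null sets of polynomial size.

**Lemma 6.** *For every $n$ and every prime $M$, there is an $(n,M)$-null set over one letter whose words have length at most $n+Mn(n+1)/2$.*

*Proof.* There are $d=n(n+1)/2$ residue classes with modulus at most $n$. Assign to each integer $i$ with $n\le i\le n+d(M-1)$ the vector in $\mathbb F_M^d$ that indicates the classes containing $i$. By Olson's theorem [16], every sequence of $d(M-1)+1$ vectors in $\mathbb F_M^d$ has a nonempty subsequence with sum zero. Let $T$ consist of the unary words whose lengths index such a subsequence. On unary words of length at least $n$, an $n$-state DFA accepts a union of residue classes for a single modulus at most $n$. Each class contains a multiple of $M$ words of $T$. ∎

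*Proof (of Theorem 3).* For (a) and (b), use Theorem 1(2) with $\eta=(\log V)^{-5}$ and the short source. In both cases we will have $n\le(\log V)^2$. By Lemma 2, we may then apply Lemma 4 with $\gamma=\frac12$, $g=V$, $r=2$ and $m=V^2$. The words of $E$ have length 5. Apply Lemma 5 with $T=T_h$ and set $\ell=u$. The resulting sample has $L=h+6$ and at most $3V^2h!$ words. It remains to choose $h$ and $n$ so that $M(h,n)>3V^2$.

(a) Let $h=\lceil(6/\varepsilon)\ln V/\ln\ln V\rceil$ and $n=\lceil L^{1-\varepsilon}\rceil$. Then $h\ln h=(6/\varepsilon+o(1))\ln V$, so $h!$ is polynomial in $V$. Lemma 1 gives
$$\ln M(h,n)\ge(\varepsilon/2-o(1))\,h\ln h=(3-o(1))\ln V,$$
as required.

(b) Let $h=\lceil(3/\varepsilon)\log_2V\rceil$ and $n=\lfloor(\frac12-\varepsilon)L\rfloor$. Lemma 1 gives $M(h,n)\ge2^{\varepsilon h-3}\ge V^3/8$. Now $h!=V^{O(\log\log V)}$, so a learner would decide $\mathsf{NP}$ within the stated time.

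(c) Use Theorem 1(1) and the parameters (1) with $r\ge4/\varepsilon$. Choose a prime $M$ with $3m<M\le6m$, and take $T$ from Lemma 6. Its words have length at most $5n^2m$. The set $T$ depends only on $V$, so it can be supplied as polynomial advice. Apply Lemma 5 and set $\ell=u$. Since $T$ is unary,
$$p\le3m(g+5n^2m)\le m^4 .$$
Hence $n=m^{1-2/r}\ge p^{1/4-\varepsilon}$. A learner would give $\mathsf{NP}\subseteq\mathsf{BPP/poly}=\mathsf{P/poly}$. ∎

By Lemma 5, the same proof works with $\ell=u-m$. So Theorem 3 does not depend on the bounds being equal.

*Proof (of Theorem 4).* Use Theorem 1(1) and the parameters (1) with $r\ge4/\varepsilon$. Put $\mu=\lceil m/\varepsilon\rceil>2m$. Give each word of $P$ multiplicity $\mu-1$ and each word of $N$ multiplicity $\mu$. Set
$$\ell=\mu(m-1)+1,\qquad u=(\mu-1)m+t .$$
Then $u-\ell+1=\mu-m+t\ge(1-\varepsilon)\mu$.

A DFA that accepts fewer than $m$ distinct sample words stays below $\ell$. One that accepts more than $m$ exceeds $u$, because $\mu-1>t$. Suppose it accepts exactly $m$ distinct words, $e$ of them from $N$. Then it accepts $(\mu-1)m+e\ge\ell$ words in total and misclassifies $2e$ words of $P\cup N$. It is a solution if and only if $e\le t$.

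Thus (Y) gives a two-state solution, while (N) excludes all $n$-state solutions. Finally, $p\le g^{r+1}$, so $n=g^{r-2}>p^{1-\varepsilon}$. ∎

### 4.2 Single-Bound DFA Learning

By Theorem 2, a DFA with $L+2$ states can accept between $\ell$ and $\ell+\mu-1$ words. In particular, Problem 2 is solvable in polynomial time on duplicate-free samples when $n\ge L+2$. With somewhat fewer states, even competing against two states is hard.

**Corollary 1.** *Take any of the four size limits in Theorems 3 and 4, with the corresponding complexity assumption. Over unbounded alphabets, no learner, given $\mathcal S$ and $\ell$, finds a DFA within this limit that accepts at least $\ell$ words and no more words than an optimal two-state DFA for Problem 2. For the limits of Theorem 3, this holds on duplicate-free samples.*

*Proof.* If $(\mathcal S,\ell,u)$ has a two-state solution, then the optimal two-state DFA for Problem 2 accepts at most $u$ words. The output of such a learner is then a solution for $(\mathcal S,\ell,u)$. ∎

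### 4.3 Distance-Based DFA Learning

**Theorem 5.** *Consider Problem 3 over unbounded alphabets, with repeated words allowed.*

- *(a) For every fixed $n\ge2$, it is NP-complete to decide, given $\mathcal S$ and $\theta$, whether some $n$-state DFA has $\mathit{obj}\le\theta$.*
- *(b) Fix $0<\varepsilon<\frac12$. Unless $\mathsf{NP}=\mathsf{RP}$, no learner finds, for every sample, a DFA with at most $p^{1-\varepsilon}$ states whose objective value is at most that of the best two-state DFA.*

We prove this by writing the label into each word in a way that edit distance can read but a small DFA cannot.

Take fresh letters $1,\dots,3R$. Let $\mathit{lis}(w)$ be the length of a longest strictly increasing subsequence of these letters in $w$. For $z\in\{0,1\}^R$ and $1\le i\le R$, define the *marker*
$$(2-z_1)(4-z_2)\cdots(2R-z_R)\ \cdot\ (2i)(2i+1)\cdots(2R+i).$$
It has length at most $3R$. To *mark* a source, draw $(w,b)$, choose $(z,i)$ uniformly subject to $z_i=b$, and put the marker in front of $w$. Parity automata keep their correlation if the new letters are inactive.

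**Lemma 7.** *Every pair $(w,b)$ of the marked source satisfies $\mathit{lis}(w)=2R+b$. If all $n$-state DFAs have correlation at most $\kappa$ with the original source, then they have correlation at most $\kappa+2\sqrt{2(\ln n)/R}$ with the marked one.*

*Proof.* Both parts of a marker are increasing. Consider the increasing subsequences whose last letter from the first part is the $j$-th one, with $j=0$ if there is none. For $j<i$, the longest has length $j+2R-i+1\le2R$. For $j\ge i$, it has length $2R+i-j+z_j$. The maximum over all $j$ is $2R+z_i$.

Fix an $n$-state DFA, and let $q(z)$ be its state after the first part. Its state after the whole marker is a function of $(q(z),i)$. The total variation distance between the distributions of this pair for $b=0$ and for $b=1$ is
$$\Delta=\frac1R\sum_{q,i}\Big|\mathbb E_z\,[q(z)=q]\,(-1)^{z_i}\Big|,$$
where $z$ is uniform. Let $\sigma_{q,i}\in\{\pm1\}$ be the signs of these expectations. Then
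$$\Delta=\frac1R\,\mathbb E_z\sum_i\sigma_{q(z),i}(-1)^{z_i}\le\frac1R\,\mathbb E_z\max_q\sum_i\sigma_{q,i}(-1)^{z_i}\le\sqrt{\frac{2\ln n}{R}} .$$
The last step is the standard bound $\sqrt{2R\ln n}$ on the expected maximum of $n$ sums, each of $R$ independent random signs.

Now draw the state after the marker from its distribution for $b=0$, whatever the label is. This changes the correlation by at most $2\Delta$. The result is an average of correlations of $n$-state DFAs with the original source, so it is at most $\kappa$. ∎

**Lemma 8.** *Let $E$ be a list of $m$ pairs $(w,b)$, possibly with repetitions, with $|w|\le K$ and $\mathit{lis}(w)=2R+b$. Let $t\le m$. In time polynomial in $m$, $K$ and $R$, one can compute a sample with $p\le(m+15R+5)(K+1)$ and a number $\theta$ such that:*

1. *if $(E,t)$ is easy, some parity automaton has $\mathit{obj}\le\theta$;*
2. *if $(E,t)$ is $n$-hard, every $n$-state DFA has $\mathit{obj}>\theta$.*

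*Proof.* We add five heavily repeated *anchor* words. With a fresh letter $\diamond$, let
$$y_0=\diamond^K\,1\,\diamond^K\,2\,\cdots\,\diamond^K\,(3R)\,\diamond^K ,$$
followed by one more $\diamond$ if needed to make the number of $\diamond$'s odd. Put $B=|y_0|\le(3R+1)(K+1)$ and $D=B-2R$. For $1\le j\le4$, let $y_j=c_j^B$ with a fresh letter $c_j$.

Distinct anchors have distance $B$, and every word of $E$ has distance $B$ from $y_1,\dots,y_4$. Moreover,
$$\mathit{dist}(w,y_0)=B-\mathit{lis}(w)=D-b\qquad\text{for }(w,b)\in E .$$
Indeed, an alignment matches at most $\mathit{lis}(w)$ letters of $y_0$ to equal letters, and each other letter of $y_0$ costs an edit. Conversely, match a longest increasing subsequence. Every gap in $y_0$ is at least as long as the corresponding gap in $w$, so one substitution or insertion per unmatched letter of $y_0$ suffices.

Put
$$H=30m^2B,\qquad\alpha=3H(2D-1),\qquad\beta=8HB,$$
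and note that $\beta\ge\frac43\alpha$. The sample contains one word for each entry of $E$, $\beta$ copies of $y_0$, and $\alpha$ copies of each other anchor. The bound on $p$ follows.

Write $\mathit{obj}=F_0+F_1+F_2$, where $F_i$ collects the pairs with exactly $i$ members from $E$. Since $4\alpha+\beta\le32HB$, every DFA satisfies
$$|F_1|\le64mHB^2,\qquad|F_2|\le m^2K .$$

Call a DFA *good* if $y_0$ is the only anchor it accepts. A good DFA has $F_0=-4\alpha\beta B$. In general, suppose a DFA accepts $j$ of $y_1,\dots,y_4$.

- If it rejects $y_0$, then $F_0/B+4\alpha\beta=j(2j-5)\alpha^2+(4-j)\alpha\beta$. For $j=0,\dots,4$, this is at least $\frac{16}3,\ 1,\ \frac23,\ \frac{13}3,\ 12$ times $\alpha^2$, respectively.
- If it accepts $y_0$ and $j\ge1$, then $F_0/B+4\alpha\beta=j(2j-5)\alpha^2+3j\alpha\beta\ge\alpha^2$.

As $\alpha\ge3H$, every DFA that is not good has $F_0\ge-4\alpha\beta B+6H^2B$.

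For a good DFA, an entry $(w,b)$ contributes $-\beta(D-b)$ to $F_1$ if it is rejected, and $2\beta(D-b)-4\alpha B$ if it is accepted. The second value minus the first is
$$3\beta(D-b)-4\alpha B=12HB(1-2b).$$
Hence $F_1=F^*+12HB\,e$, where $e$ is the number of errors on $E$ and $F^*$ is the value for an error-free classification. Define
$$\theta=-4\alpha\beta B+F^*+12HB\left(t+\tfrac12\right).$$
Since $m^2K<6HB$, a good DFA has $\mathit{obj}\le\theta$ if and only if $e\le t$. Any other DFA has
$$\mathit{obj}-\theta\ge6H^2B-128mHB^2-18mHB-m^2K\ge(180-147)\,m^2HB^2>0 .$$
This proves the second claim.

For the first claim, take a parity automaton with at most $t$ errors. Make $c_1,\dots,c_4$ inactive, and choose the status of $\diamond$ so that $y_0$ is accepted. This is possible because $\diamond$ occurs an odd number of times. The automaton is then good. ∎

*Proof (of Theorem 5).* (a) Membership in NP is clear. For hardness, use Theorem 1(1) with $\eta=1/(100n^2)$, and mark the short source with $R=\lceil800\ln n\rceil$. The marked source has constantly many equally likely outcomes per equation. Let $E$ list all $m$ outcomes, and put $t=\lfloor m/4\rfloor$.

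By Lemmas 2 and 7, a yes-system gives a parity automaton of correlation at least $0.99$, so $(E,t)$ is easy. For a no-system, all $n$-state DFAs have correlation at most $0.09+0.1$, so $(E,t)$ is $n$-hard. Lemma 8 completes this deterministic reduction.

(b) Use the parameters (1) with $r\ge4/\varepsilon$, and mark the long source with $R=V^3$. The alphabet has at most $g$ letters. For a no-system, Lemma 7 bounds the correlation of all $n$-state DFAs by
$$V^{-4}+2\sqrt{2(\ln n)/V^3}\le\gamma/4 .$$
So Lemma 4 applies, and its prefixes do not affect $\mathit{lis}$. Now apply Lemma 8 with $K=r+3R+2V$. The sample has $p\le g^{r+2}$, so $n=g^{r-2}\ge p^{1-\varepsilon}$. In the easy case the best two-state DFA has value at most $\theta$. In the hard case no DFA with $p^{1-\varepsilon}$ states does. ∎

## 5 Interpretability

A large DFA may still be readable if its diagram is sparse. Lutz et al. therefore penalize the number of *edges*, that is, ordered pairs of states joined by some transition, and the number of transitions that are not self-loops. Neither measure escapes our lower bound.

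**Corollary 2.** *Fix $0<\varepsilon<\frac12$. Consider the instances of Problem 1, over unbounded alphabets, that have a solution with at most four edges and at most $p^\varepsilon$ non-loop transitions. Unless $\mathsf{NP}=\mathsf{RP}$, no learner finds, on all of them, a solution in which at least one of these two numbers is at most $p^{1-\varepsilon}$.*

*Proof.* Use the instances from the proof of Theorem 4. The parity automaton obtained from a yes-system has at most four edges and at most $V+1$ active letters. So it has at most $2V+2\le g\le p^{1/r}\le p^\varepsilon$ non-loop transitions. In the $n$-hard case, every solution has more than $n$ reachable states. Each of them except the initial one is entered from a different state. Hence both numbers are at least $n>p^{1-\varepsilon}$. ∎

## 6 Conclusion

We have asked how small a DFA an efficient unsupervised learner can guarantee when two states suffice. Over unbounded alphabets and assuming $\mathsf{NP}\ne\mathsf{RP}$, the exponents in the two simple upper bounds cannot be improved: $p+1$ states in general, and $L+2$ states without duplicates. Under a slightly stronger assumption, the second bound is optimal up to a factor arbitrarily close to two. The gap between two and $p^{1-\varepsilon}$ states holds in all three settings of Lutz et al.

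Three questions remain. First, the optimal constant for duplicate-free samples is only located between $\frac12$ and $1$. Second, all our reductions except that of Theorem 5(a) are randomized, and we do not know whether $\mathsf P\ne\mathsf{NP}$ suffices. Third, we do not know the right exponent in Theorem 3(c).

## References

1. van Aardenne-Ehrenfest, T., de Bruijn, N.G.: Circuits and trees in oriented linear graphs. Simon Stevin 28 (1951)
2. Amitsur, S.A., Levitzki, J.: Minimal identities for algebras. Proc. AMS 1 (1950)
3. Angluin, D.: Learning regular sets from queries and counterexamples. Inf. Comput. 75 (1987)
4. Bordais, B., Neider, D.: Learning DFAs from positive examples only via word counting. arXiv:2511.08431 (2025)
5. Chalermsook, P., Laekhanukit, B., Nanongkai, D.: Pre-reduction graph products: hardnesses of properly learning DFAs and approximating EDP on DAGs. FOCS (2014)
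6. Fish, B., Reyzin, L.: On the complexity of learning from label proportions. arXiv:2004.03515 (2020)
7. Goemans, M.X., Williamson, D.P.: Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. J. ACM 42 (1995)
8. Gold, E.M.: Complexity of automaton identification from given data. Inf. Control 37 (1978)
9. Gopalan, P., Khot, S., Saket, R.: Hardness of reconstructing multivariate polynomials over finite fields. SIAM J. Comput. 39 (2010)
10. Harsha, P., Khot, S., Lee, E., Thiruvenkatachari, D.: Improved 3LIN hardness via linear label cover. APPROX/RANDOM, LIPIcs 145, 9:1–9:16 (2019)
11. Håstad, J.: Some optimal inapproximability results. J. ACM 48 (2001)
12. Håstad, J., Venkatesh, S.: On the advantage over a random assignment. Random Struct. Algorithms 25 (2004)
13. Kremer, I., Nisan, N., Ron, D.: On randomized one-round communication complexity. Comput. Complex. 8 (1999)
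14. Li, Y., Nguyen, H.L., Woodruff, D.P.: Turnstile streaming algorithms might as well be linear sketches. STOC (2014)
15. Lutz, S., Kaminskyi, D., Wittbold, F., Dierl, S., Howar, F., König, B., Müller, E., Neider, D.: Unsupervised automata learning via discrete optimization. arXiv:2303.14111
16. Olson, J.E.: A combinatorial problem on finite abelian groups, I. J. Number Theory 1 (1969)
17. Pitt, L., Warmuth, M.K.: The minimum consistent DFA problem cannot be approximated within any polynomial. J. ACM 40 (1993)
18. Sun, X., Woodruff, D.P.: The communication and streaming complexity of computing the longest common and increasing subsequences. SODA (2007)
19. Swan, R.G.: An application of graph theory to algebra. Proc. AMS 14 (1963)
20. Zalesskii, A.E.: A symmetric analogue of the Amitsur–Levitzki theorem (in Russian). Vestsi Akad. Navuk BSSR, Ser. Fiz.-Mat. Navuk (1985)
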